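# How many machines must be shared? Egalitarian colocation of many types in the side-effects model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data center can run tasks of several types on one machine, at the price of interference. The side-effects model of Pascual and Rzadca expresses this price by a coefficient for each ordered pair of types. For two types with a symmetric coefficient $\alpha$, they showed that the cost of the worst-off task can be minimized while sharing at most one machine between the types. This holds if $\alpha\ge2$, or if $\alpha>1$ and the loads are divisible.

We ask how many shared machines an exactly optimal allocation needs when there are $T$ types and all coefficients are at least 1. For indivisible tasks, the worst-case answer is $\Theta(T)$ if all coefficients between distinct types are at least 2. For divisible loads, it is $\Theta(T^2)$ for symmetric coefficients and $2^{\Theta(T)}$ for general ones.

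The last two lower bounds use coefficients very close to 1, and the exponential one uses exponentially many bits. We prove that both features are unavoidable. Thus no bound linear in $T$ extends the two-type result for divisible loads, and symmetry of the interference makes an exponential difference.

## 1 Introduction

A resource manager in a data center decides which tasks run together. The simplest policy gives each type of task, such as databases or web servers, its own pool of machines. Separate pools avoid interference between types, but they leave capacity unused, because the load of a type rarely fills a whole number of machines. It can therefore pay to share some machines even between types that harm each other.

The side-effects model [1, 2] makes this trade-off precise. A unit of load of type $s$ adds $\alpha_{s,t}$ to the cost of every task of type $t$ on the same machine, where $\alpha_{t,t}=1$. The egalitarian objective is to minimize the largest cost. For two types and a symmetric coefficient, Pascual and Rzadca [1] found two tipping points. Above $\alpha=1$, one shared machine suffices for divisible loads. From $\alpha=2$ on, one suffices for arbitrary tasks.

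We study what "one shared machine" becomes for $T$ types, assuming throughout that all coefficients are at least 1. The natural guess is $T-1$: place the pools in a row and share one machine at each border. This is correct for divisible loads when all coefficients equal 1 [4], and larger coefficients seem only to discourage sharing. Nevertheless, the guess can fail by an exponential factor.

Call the least number of shared machines in an optimal allocation the *sharing number* of the instance. We obtain the following results.

1. For indivisible tasks, the sharing number is bounded independently of the number of machines exactly when all coefficients between distinct types are at least 2. Its worst case then lies between $T-1$ and $11(T-1)$ (Section 3).
2. For divisible loads and symmetric coefficients, the worst case lies between $\lfloor T/4\rfloor^2$ and $T^2-T-1$ (Sections 4.2 and 5.2).
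3. For divisible loads and general coefficients, it lies between $2^{\lfloor (T-4)/6\rfloor}$ (for $T\ge10$) and $(T-2)2^{T-1}+1$ (Sections 4.1 and 5.3).
4. For divisible loads, the sharing number is $O(T)$ if the coefficients between distinct types are bounded away from 1. It is $O(T^9L)$ if the coefficients are $L$-bit rationals (Sections 4.1 and 4.3).

The lower bounds in (2) and (3) hold, for every $\varepsilon>0$, with all coefficients between distinct types in $(1,1+\varepsilon)$. For $T=2$, the upper bounds in (2) and (3) both equal 1.

## 2 Sharing Machines between Types: A Model

We consider the problem MSE of [1], with $m$ identical machines and $T\ge2$ types. Each task has a type and a positive integer size, and is assigned to one machine. A type may have no tasks. We assume $\alpha_{t,t}=1$ and $\alpha_{s,t}\ge1$, and write $\alpha_{\min}=\min_{s\ne t}\alpha_{s,t}$.

A machine is described by its load vector $x$, where $x_t$ is the total size of its tasks of type $t$. Its total load is $|x|=\sum_t x_t$. Type $t$ is *present* if $x_t>0$, and its tasks then have cost
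$$c_t(x)=\sum_s\alpha_{s,t}x_s .$$
The cost of a machine is the maximum of $c_t(x)$ over the present types, or 0 if it is empty. The cost of an allocation $(x^1,\dots,x^m)$ is the largest cost of a machine. A machine is *dedicated* if exactly one type is present, and *shared* if at least two are.

In a *divisible* instance, only the vector $W$ of total loads is given, and any nonnegative vectors $x^1,\dots,x^m$ with sum $W$ form an allocation. An optimum exists, because fixing the set of types allowed on each machine leaves a linear program.

All proofs of upper bounds use the same conventions. We scale the loads so that the optimal cost is 1, and call a machine *feasible* if its cost is at most 1. We fix an optimal allocation with the fewest shared machines, denote their set by $\mathcal S$, and let $N=|\mathcal S|$. By *minimality*, the content of a nonempty set $I\subseteq\mathcal S$ cannot be repacked onto at most $|I|$ feasible machines of which fewer than $|I|$ are shared.

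On a machine with at least $k$ types, the least loaded present type has load at most $|x|/k$. Its cost is at least $\alpha_{\min}|x|-(\alpha_{\min}-1)|x|/k$. If the machine is feasible, it follows that
$$|x|\le\frac{k}{(k-1)\alpha_{\min}+1}. \tag{1}$$

## 3 Indivisible tasks

Following [1], we call the types *clashing* if $\alpha_{\min}\ge2$. The two-type example of [1] shows that nothing can be bounded without this condition. We include it because our coefficients need not be symmetric.

**Proposition 1.** *If $1\le\alpha_{\min}<2$, then for every $m$ there is an instance with these coefficients and sharing number $m$.*

*Proof.* Let $s\ne t$ and $\alpha_{s,t}<2$. Take $m$ tasks of type $s$ and size $p$, and $m$ unit tasks of type $t$. One large task together with $q\ge1$ unit tasks costs $\max\{p+q\alpha_{t,s},\,p\alpha_{s,t}+q\}$. This is strictly increasing in $q$, and is below $2p$ when $q=1$ and $p$ is large. Hence every optimal allocation puts one task of each type on each machine. ∎

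**Proposition 2.** *If $\alpha_{\min}\ge2$, the sharing number is less than $11(T-1)$. If $\alpha_{\min}\ge2T+1$, it is at most $T-1$. For every common value $\alpha\ge2$ of the coefficients between distinct types, some instance has sharing number $T-1$.*

*Proof.* A *piece* consists of all tasks of one type on one shared machine. A piece has size at most $1/\alpha_{\min}\le1/2$, since it affects another type. We move only whole pieces.

View the machines with exactly two types as the edges of a multigraph on the types. A cycle of length $\ell\ge2$ carries two pieces of each of $\ell$ types, and these fit on $\ell$ dedicated machines. By minimality there is no cycle, so there are at most $T-1$ such machines.

Let $N'$ machines have at least three types. By (1), their total load is at most $3N'/5$. Repack each of their types separately. Take its pieces in non-increasing order, and close the current machine when the next piece, of size $z$, does not fit.

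A closed machine has load greater than $2/3$. This is immediate if $z\le1/3$, and otherwise the machine holds at least two pieces of size at least $z$. A type of load $V$ thus uses fewer than $3V/2+1$ machines, and all types together use fewer than $0.9N'+T$. If $N'\ge10(T-1)$, they use at most $N'$ machines, contradicting minimality. This proves the first bound.

Now let $\alpha_{\min}\ge 2T+1$, and repack all of $\mathcal S$ in the same way. By (1), the total load is at most $N/(T+1)$. A closed machine has load greater than $2T/(2T+1)$. We therefore use fewer than $N/T+T$ machines. If $N\ge T$, then $N/T+T\le N+1$, which again contradicts minimality.

For the lower bound, let $m=T-1$. Each of the first $T-1$ types has one task of size 2, and the last type has $T-1$ unit tasks. Putting one large task and one unit task on each machine costs $2\alpha+1$. Any other allocation puts a large task with another large task or with two unit tasks, and costs at least $2\alpha+2$. ∎

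## 4 Upper bounds for divisible loads

We use two ways of repacking divisible loads. Define the *slack* of machine $j$ as $\sigma_j=1-|x^j|$. It is nonnegative, since all coefficients are at least 1.

*Separation.* If a nonempty set $I\subseteq\mathcal S$ has total load vector $V$, this load fits on $\sum_t\lceil V_t\rceil<|V|+T$ dedicated machines. By minimality this number is at least $|I|+1$, so
$$\sum_{j\in I}\sigma_j<T-1. \tag{2}$$

*Extraction.* Suppose that a load vector $V$ satisfies $c_t(V)\le\lambda$ for all present types. Let $0\le f\le V_u$, with $\lambda-f$ a positive integer. Removing $f$ units of type $u$ lowers every $c_t$ by at least $f$. The remaining load, spread evenly, thus fits on $\lambda-f$ feasible machines.

### 4.1 General coefficients

**Proposition 3.** *For divisible loads and coefficients at least 1, the sharing number is at most $(T-2)2^{T-1}+1$. If $\alpha_{\min}>1$, it is also less than $\frac{\alpha_{\min}+1}{\alpha_{\min}-1}(T-1)$.*

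*Proof.* Suppose that $k\ge|S|$ shared machines have the same set $S$ of present types. Their total load $V$ satisfies $c_t(V)\le k$ for $t\in S$. If some $V_u\ge1$, extraction gives one dedicated machine and $k-1$ others. Otherwise $V$ fits on $|S|$ dedicated machines. Both cases contradict minimality. Hence
$$N\le\sum_{S\ne\emptyset}(|S|-1)=(T-2)2^{T-1}+1 .$$
By (1), each shared machine has slack at least $(\alpha_{\min}-1)/(\alpha_{\min}+1)$. The second bound now follows from (2). ∎

### 4.2 Symmetric coefficients

With symmetric coefficients, a type with enough load on shared machines can serve as a common partner for the other types. The argument tolerates bounded asymmetry. Let $e_{s,t}=\alpha_{s,t}-1$.

**Proposition 4.** *Let the loads be divisible, and let $\rho\ge1$ be an integer such that $0\le e_{t,s}\le\rho\, e_{s,t}$ for all $s,t$. Then the sharing number is less than $\rho T(T-1)$. In particular, for symmetric coefficients at least 1, it is at most $T^2-T-1$.*

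*Proof.* We show that every type has load less than $\rho(T-1)$ on $\mathcal S$. The content of $\mathcal S$ then fits on $\rho T(T-1)$ dedicated machines, and minimality gives the result.

Suppose that type $u$ violates this bound. For $I\subseteq\mathcal S$, let $\mu(I)=\sum_{j\in I}x^j_u$, and let $\Gamma(I)$ be the set of types other than $u$ present on $I$. Choose an inclusion-minimal nonempty $I$ with $\mu(I)\ge\rho|\Gamma(I)|$. It exists because $\mathcal S$ satisfies this inequality. Write $\Gamma=\Gamma(I)$.

We first bound the coefficients between $u$ and $\Gamma$ by the slack of $I$. For a nonempty $R\subseteq\Gamma$, the machines of $I$ holding no type of $R$ form a proper subset $I'$ of $I$. Thus $\mu(I')\le\rho(|\Gamma|-|R|)$, and so $\mu(I\setminus I')\ge\rho|R|$.

This is Hall's condition for a transportation problem. By the max-flow min-cut theorem, there are numbers $f_{j,t}\ge0$ for $j\in I$ and $t\in\Gamma$, positive only if $t$ is present on $j$, such that
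$$\sum_j f_{j,t}=\rho,\qquad \sum_t f_{j,t}\le x_u^j .$$
If $t$ is present on $j$, then $|x^j|+e_{u,t}x_u^j\le c_t(x^j)\le1$, so $e_{u,t}x^j_u\le\sigma_j$. Consequently,
$$\sum_{t\in\Gamma}\rho\, e_{u,t}=\sum_{j\in I}\sum_{t\in\Gamma} f_{j,t}\,e_{u,t}\le\sum_{j\in I}\sigma_j. \tag{3}$$

We now repack $I$. For each $t\in\Gamma$, fill dedicated machines one at a time. If the last one has load below $1/(1+\rho e_{u,t})$, add type $u$ until it reaches this value. This machine is feasible, since $\alpha_{u,t}$ and $\alpha_{t,u}$ are both at most $1+\rho e_{u,t}$. In either case, the last machine has slack at most $\rho e_{u,t}$. There is enough load of type $u$ for these additions, because $\mu(I)\ge|\Gamma|$. Finally, fill dedicated machines with the rest of type $u$, which adds slack less than 1.

The number of machines used equals their total load plus their total slack. By (3), it is less than $|I|+1$, hence at most $|I|$. At most $|\Gamma|\le\mu(I)<|I|$ of them are shared, which contradicts minimality. ∎

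### 4.3 Coefficients of bounded precision

Without symmetry, a polynomial bound still holds if it may depend on the encoding length of the coefficients.

**Proposition 5.** *Let the loads be divisible. Suppose that the coefficients are rationals, at least 1, whose numerators and denominators are at most $2^L$, where $L\ge1$. Then the sharing number is $O(T^9L)$.*

*Proof.* We first arrange that almost all load vectors have short encodings. Let $S_j$ be the set of types present on machine $j$, and let
$$P_j=\{y\ge0:\ y_t=0\text{ for }t\notin S_j,\ \ c_t(y)\le1\text{ for }t\in S_j\}.$$
Every point of the polytope $Q=\{(y^j)\in\prod_jP_j:\sum_jy^j=W\}$ is an optimal allocation with the fewest shared machines. We may therefore assume that $(x^j)$ is a vertex of $Q$.

Then $x^j$ is a vertex of $P_j$ for all but at most $T$ machines. Otherwise, there are $T+1$ nonzero vectors $z^j$ with $x^j\pm z^j\in P_j$. A linear dependence among them gives a segment in $Q$ with midpoint $(x^j)$. By Cramer's rule, the coordinates of a vertex of $P_j$ have a common denominator at most $2^{O(T^2L)}$.

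By (2), fewer than $2T$ shared machines have total load at most $1/2$. Each other shared machine has a type of load at least $1/(2T)$. Fix a type $u$, and let $J$ be the set of shared machines for which $x^j$ is a vertex of $P_j$ and $x_u^j\ge1/(2T)$. It suffices to prove that $|J|=O(T^8L)$.

Let $d=T+1$ and $\bar x^j=(x^j,1)\in\mathbb R^d$. For $I\subseteq J$, write $\Sigma(I)=\sum_{j\in I}\bar x^j$. We claim that no nonempty $I\subseteq J$ has a representation
$$\Sigma(I)=\sum_{j\in I}\lambda_j\bar x^j\qquad\text{with all }\lambda_j\in\{0\}\cup[2T,\infty). \tag{4}$$
Given one, choose for each $\lambda_j>0$ the number $f_j\in(0,1]$ for which $\lambda_j-f_j$ is an integer. Since $\lambda_jx_u^j\ge1$, we can extract $f_j$ units of type $u$ from $\lambda_jx^j$ and place the rest on $\lambda_j-f_j$ machines. As $\sum_j\lambda_j=|I|$, the total extracted load is a positive integer, and it exactly fills the remaining machines of $I$. These machines are dedicated, contradicting minimality.

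We now show that a large $J$ yields (4). Among the vectors $\bar x^j$, $j\in J$, choose a basis of their span whose parallelepiped has maximum volume. Remove it and repeat. This partitions $J$ into bases with nested spans.

All the volumes lie between $2^{-O(T^3L)}$ and $d^{d/2}$. The lower bound follows by clearing denominators, since independent integer vectors have Gram determinant at least 1. We can thus group the bases into $O(T^4L)$ classes, so that bases in one class have the same span and volumes within a factor of 2.

Suppose that a class contains $R=4Td(d+1)$ bases. Let $I$ be their union, and let $B$ be the one chosen first. By Cramer's rule and the maximality of $B$, every vector of $I$ has coordinates in $[-1,1]$ with respect to $B$. It has coordinates in $[-2,2]$ with respect to any of these $R$ bases $B'$. Hence $\Sigma(B')-\Sigma(B)/(2d)$ is a nonnegative combination of $B'$. Summing over $B'$ gives
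$$\Sigma(I)=2T(d+1)\,\Sigma(B)+z,$$
where $z$ is a nonnegative combination of vectors of $I$.

By Carathéodory's theorem, at most $d$ vectors suffice to express $z$. Rewrite those whose weight is below $2T$ in the basis $B$. This changes each weight on $B$ by at most $2Td$, and so produces a representation (4).

Thus each class has fewer than $R$ bases, and $|J|\le O(T^4L)\cdot Rd=O(T^8L)$. ∎

**Corollary 1.** *For divisible loads, rational data and coefficients at least 1, the decision version of MSE is in NP, even when $m$ is written in binary.*

*Proof.* Guess the types on each of $O(T^9L)$ shared machines, and the number of dedicated machines for each type. Then solve a linear program. ∎

## 5 Lower bounds for divisible loads

### 5.1 Coefficients close to 1

When all coefficients are close to 1, good allocations load the machines almost equally. We use this to replace the maximum cost by a sum, which is easier to analyze.

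Let $E$ be a $T\times T$ matrix with zero diagonal and entries in $[0,\infty]$, with the convention $0\cdot\infty=0$. Define the *overhead* of a machine and of an allocation by
$$\omega(y^j)=\max_{t:\,y^j_t>0}\ \sum_sE_{s,t}\,y^j_s,\qquad \Omega(y)=\sum_j\omega(y^j).$$
An empty machine has overhead 0. We call $\sum_sE_{s,t}y^j_s$ the overhead *seen by* $t$ on machine $j$.

An allocation is *full* if every machine has total load exactly 1. A *rearrangement* of a full allocation $x$ is a full allocation with the same total load of each type. The pair $(E,x)$ is *rigid* if $\Omega(x)<\infty$ and every rearrangement $y$ with $\Omega(y)\le\Omega(x)$ shares all machines.

**Proposition 6.** *Let $(E,x)$ be rigid, with $T$ types and $m$ machines, and let $\varepsilon>0$. Then some divisible instance with $T$ types and $m$ machines has sharing number $m$ and satisfies $1<\alpha_{s,t}<1+\varepsilon$ for all $s\ne t$. Its coefficients are symmetric if $E$ is.*

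*Proof.* For a positive integer $n$ and $s\ne t$, set
$$E^{(n)}_{s,t}=\min\{E_{s,t},n\}+1/n,\qquad \alpha_{s,t}=1+E^{(n)}_{s,t}/n^2 .$$
Let $\omega_n$ and $\Omega_n$ be the overheads defined by $E^{(n)}$, with zero diagonal. A machine with load vector $z$ has cost $|z|+\omega_n(z)/n^2$. Take the total loads
$$W^{(n)}=\sum_j\frac{x^j}{1+\omega_n(x^j)/n^2}.$$
The summands form an allocation of cost 1, and $|W^{(n)}|\ge m-\Omega_n(x)/n^2$.

Let $y^{(n)}$ be any optimal allocation. Summing the costs of its machines gives $|W^{(n)}|+\Omega_n(y^{(n)})/n^2\le m$. Hence $\Omega_n(y^{(n)})\le\Omega_n(x)$, and the right side tends to $\Omega(x)$.

Suppose that, for infinitely many $n$, some optimal $y^{(n)}$ has a machine that is not shared. We may take it to be machine 1. Pass to a subsequence converging to an allocation $y$. Its machines have total load at most 1, and their load vectors sum to $\sum_jx^j$. So $y$ is a rearrangement of $x$, and its first machine is not shared.

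A type present on a machine in $y$ is eventually present on that machine along the subsequence. Therefore $\Omega(y)\le\liminf\Omega_n(y^{(n)})\le\Omega(x)$, contradicting rigidity. Every sufficiently large $n$ thus gives the required instance. ∎

### 5.2 Symmetric coefficients

We build $k$ groups of $k$ machines. Each group has two private heavy types, and all groups use the same $2k$ light types, at decreasing scales. Each group is forced to take some load of every light type, which occupies all its machines. It cannot take enough to relieve the next group.

**Proposition 7.** *For every $k\ge1$ and $\varepsilon>0$, some divisible instance with $4k$ types has sharing number $k^2$, with symmetric coefficients in $(1,1+\varepsilon)$ between distinct types.*

*Proof.* By Proposition 6, it suffices to give a rigid pair with a symmetric matrix. The *heavy* types are $u_g,v_g$ and the *light* types are $a_i,b_i$, for $1\le g,i\le k$. Set
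$$\theta=\frac1{10k},\quad \eta=\theta^{2k+1},\quad \ell_g=\theta^{k+g},\quad h_g=\frac12-\ell_g,\quad \kappa_g=\theta^{(2k+2)g}.$$
The symmetric matrix $E$ has the entries
$$E_{u_g,b_i}=E_{v_g,a_i}=\kappa_g,\qquad E_{u_g,v_g}=\kappa_g(1-\ell_g/h_g).$$
It is infinite between heavy types with different indices, between distinct $a_i,a_{i'}$, and between distinct $b_i,b_{i'}$. All other entries are 0.

In the allocation $x$, machine $(g,i)$ holds load $h_g$ of each of $u_g,v_g$, and load $\ell_g$ of each of $a_i,b_i$. Each of these four types sees overhead $\kappa_gh_g$.

Let $y$ be a rearrangement with $\Omega(y)\le\Omega(x)$. No machine of $y$ holds two types whose entry is infinite. The types $u_g,v_g$ have total load $k-2k\ell_g>k-1$, so they occupy at least $k$ machines. As there are $k^2$ machines, they occupy exactly $k$. We call these machines *group $g$*. The total light load in group $g$ is $2k\ell_g<1/2$. Define
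$$X_g=\sum_{j\text{ in group }g}\omega(y^j)-k\kappa_gh_g .$$
Then $X_g\ge-k\kappa_g/2$ and $\sum_gX_g\le0$. We prove the following by induction on $g$:

- (a) every machine of group $g$ holds one of the $a_i$ and one of the $b_i$;
- (b) $X_g\ge0$;
- (c) group $g$ holds at most $\ell_g+\eta$ of each light type.

*Proof of (a).* Each light type has total load $\sum_{g'}\ell_{g'}$. By (c), the earlier groups hold at most $\sum_{g'<g}\ell_{g'}+k\eta$ of it, where $k\eta\le0.1\,\ell_g$. The later groups hold at most $2k\sum_{g'>g}\ell_{g'}\le0.4\,\ell_g$. Thus every light type is present in group $g$. The $k$ types $a_i$ need different machines, so each is on exactly one machine of the group, and each machine holds one of them. The same is true of the $b_i$.

*Proof of (b).* Write $u=u_g$ and $v=v_g$. On machine $j$ of the group, the two light types see overheads $\kappa_gy^j_u$ and $\kappa_gy^j_v$. So the numbers $\omega(y^j)-\kappa_gy^j_u$ are nonnegative, and their sum over the group is $X_g$. The same holds with $v$ in place of $u$.

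*Proof of (c).* By (b) for the earlier groups,
$$X_g\le\frac k2\sum_{g'>g}\kappa_{g'}\le\xi\kappa_g,\qquad\text{where }\xi=\eta/10 .$$
On every machine $j$ of the group, both $y^j_u$ and $y^j_v$ therefore lie in the interval $[\omega(y^j)/\kappa_g-\xi,\ \omega(y^j)/\kappa_g]$. Their sum is between $1/2$ and 1, so both are positive and at most $1/2+\xi$.

Let $b_i$ be present on machine $j$. The overhead seen by $u$ gives
$$(1-\ell_g/h_g)\,y_v^j+y_{b_i}^j\le\omega(y^j)/\kappa_g\le y_v^j+\xi .$$
It follows that
$$y^j_{b_i}\le\frac{\ell_g}{2h_g}+2\xi\le\ell_g+4\ell_g^2+2\xi\le\ell_g+\eta,$$
where we used $4\ell_g^2\le4\theta^{2k+2}\le0.4\,\eta$. The overhead seen by $v$ gives the same bound for the $a_i$. Each light type is on only one machine of the group, so (c) holds.

By (a), all machines of $y$ are shared. Hence $(E,x)$ is rigid. ∎

### 5.3 Asymmetric coefficients

An asymmetric matrix can enforce rules of the form "wherever type $t$ is present, a given linear inequality holds". We prove this first, and then use such rules to make each machine encode an $n$-bit number.

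Number the types $0,\dots,T-1$. A *rule system* consists of a set of *conflicting* pairs of distinct nonzero types and, for each $t\ge1$, a linear form $F_t(z)=\sum_sM_{t,s}z_s$ with
$$M_{t,t}\ge0,\qquad M_{t,s}\le0\quad\text{for }s<t. \tag{5}$$
An allocation $y$ *obeys* the system if no machine holds a conflicting pair, and $F_t(y^j)\ge0$ whenever a type $t\ge1$ is present on machine $j$.

**Proposition 8.** *Let $x$ be a full allocation that obeys a rule system, and in which the nonzero types together have total load less than 1. If every rearrangement of $x$ that obeys the system shares all machines, then $(E,x)$ is rigid for some $E$.*

*Proof.* Let $H=\max_{s,t}|M_{t,s}|$ and $0<\delta<1$. Set $\pi_0=0$ and $\pi_s=\delta^{-s}(M_{s,s}+H\delta)$ for $s\ge1$. Define
$$E_{s,0}=\pi_s,\qquad E_{s,t}=\pi_s-\delta^{-t}M_{t,s}\quad(t\ge1,\ s\ne t),$$
except that the entries of conflicting pairs are infinite. For $s<t$, these entries are nonnegative by (5). For $s>t$, they are nonnegative because $\pi_s\ge H\delta^{-t}$.

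Let $y$ be a rearrangement of $x$. Type 0 is present on every machine $j$, and sees overhead $\pi\cdot y^j$. Hence $\Omega(y)\ge\pi\cdot\sum_jx^j$. On a machine without conflicts, a present type $t\ge1$ sees overhead
$$\pi\cdot y^j-\delta^{-t}\bigl(F_t(y^j)+H\delta\,y^j_t\bigr).$$
So $y$ attains the lower bound exactly when it has no conflicts and
$$F_t(y^j)\ge-H\delta\,y_t^j\qquad\text{whenever }t\ge1\text{ and }y_t^j>0. \tag{6}$$
In particular, $x$ attains it.

Suppose that $(E,x)$ is not rigid for any $\delta$. For each $\delta$, there is then a rearrangement without conflicts that satisfies (6) and whose first machine is not shared. A limit point of these rearrangements as $\delta\to0$ obeys the system, and its first machine is not shared. This contradicts the assumption. ∎

**Proposition 9.** *For every $n\ge1$ and $\varepsilon>0$, some divisible instance with $6n+4$ types has sharing number $2^n$, with coefficients in $(1,1+\varepsilon)$ between distinct types.*

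*Proof.* We give a rule system and an allocation on $2^n$ machines to which Proposition 8 applies. Proposition 6 then completes the proof.

*The rules.* The types are, in this order,
$$0,\ \ \mathrm{in},\ \ \mathrm{key},\ \ (1,0),(1,1),\dots,(3n,0),(3n,1),\ \ \mathrm{out}.$$
The types $(r,0)$ and $(r,1)$ form *slot* $r$. Write $r=3(i-1)+d$ with $1\le i\le n$ and $d\in\{1,2,3\}$, and call $i$ the *level* of the slot. Types $(r,0)$ and $(r',1)$ conflict whenever $r$ and $r'$ have the same level, including when $r=r'$.

For a load vector $z$, let $Z_r=z_{r,0}+z_{r,1}$ for $1\le r\le3n$, and let $Z_r=z_{\rm in}$ for $r\le0$. Define
$$G_r(z)=z_{r,0}+2^{-d2^{i-1}}z_{r,1}-Z_{r-3}\quad(1\le r\le3n),\qquad G_{3n+1}(z)=z_{\rm out}-z_{\rm in}.$$
For a small $\varphi\in(0,1)$, the rules are
$$F_{\rm in}=z_{\rm key}-\varphi z_0,\qquad F_{\rm key}=G_1,\qquad F_{(r,0)}=F_{(r,1)}=G_{r+1},\qquad F_{\rm out}=z_{\rm out}-\varphi|z| .$$
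In each rule, only earlier types have negative coefficients, so (5) holds.

*The allocation.* Index the machines by $k=\sum_{i=1}^n\beta_i2^{i-1}$, where $\beta_i\in\{0,1\}$. In $x$, machine $k$ holds load $\varphi$ of each of the types in, key and out. For each $r=3(i-1)+d$, it holds load $\varphi\,2^{d(k\bmod2^i)}$ of type $(r,\beta_i)$. Type 0 fills the rest of the machine.

Choose $\varphi$ so small that the nonzero types have total load less than 1 over all machines. Every $G_r$ vanishes on every machine of $x$, and $x$ obeys the system.

*Every form $G_r$ vanishes.* Let $y$ be a rearrangement that obeys the system. Call a machine *active* if type in is present on it. We prove by induction on $r=1,\dots,3n+1$ that $G_r$ vanishes on every machine, and that slot $r$ is present exactly on the active machines. Here slot $3n+1$ means the type out.

On an active machine, a type whose rule is $G_r$ is present. For $r=1$ this type is key, which is forced by $F_{\rm in}\ge0$ because type 0 is present everywhere. For $r>1$ it belongs to slot $r-1$, by induction. On an inactive machine, the negative term of $G_r$ is zero, by induction. Thus $G_r\ge0$ on every machine.

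By linearity, $\sum_jG_r(y^j)=\sum_jG_r(x^j)=0$. So $G_r$ vanishes on every machine. Its negative term is nonzero exactly on the active machines, and hence so is the load of slot $r$. This completes the induction.

*Each active machine encodes a number.* Consider an active machine, with load vector $z$ and $z_{\rm in}=\lambda\varphi$. Since $z_{\rm out}=z_{\rm in}$ and $|z|=1$, the rule $F_{\rm out}$ gives $\lambda\ge1$. Because of the conflicts, the three slots of level $i$ all use a single bit $\beta_i$. Call $k=\sum_i\beta_i2^{i-1}$ the *label* of the machine. The equations $G_r=0$ give
$$Z_{3(n-1)+d}=\lambda\varphi\,2^{dk}\qquad(d=1,2,3).$$
Let $\lambda_k$ be the sum of the values $\lambda$ over the active machines with label $k$. Then $\lambda_k=0$ or $\lambda_k\ge1$. Comparing the total loads of the last three slots in $x$ and $y$, we obtain
$$\sum_{k=0}^{2^n-1}(\lambda_k-1)\,2^{dk}=0\qquad(d=1,2,3). \tag{7}$$

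*Every label occurs.* Suppose not, and let $k^*$ be the largest index with $\lambda_{k^*}=0$. The cubic $q(w)=w(w-\tfrac12)(w-2)$ has no constant term, so (7) implies
$$\sum_k(\lambda_k-1)\,q(2^{k-k^*})=0 .$$
We bound the terms of this sum.

- For $k>k^*$, both factors are nonnegative.
- For $k=k^*$, the term is $-q(1)=1/2$.
- For $k=k^*-1$, the term is 0.
- For $k\le k^*-2$, we have $0\le q(2^{k-k^*})\le2^{k-k^*}$ and $\lambda_k-1\ge-1$. These finitely many terms sum to more than $-1/2$.

The sum is therefore positive, a contradiction. Hence all $2^n$ labels occur, and every machine is active. Every machine also holds type 0, so all machines are shared. ∎

Adding types of zero load extends Propositions 7 and 9 to the other values of $T$, and gives the lower bounds stated in the introduction.

## 6 Related Work

*The side-effects model.* Pascual and Rzadca introduced the model for the sum of costs [2], and studied the egalitarian objective in [1, 3]. They proved hardness of approximation for an unbounded number of types, and gave a PTAS for a constant number of types with constant coefficients. The closest work to ours is the analysis of two types in the extended version of [1], which is also the source of the example in Proposition 1. We know of no earlier bounds on the number of shared machines in this model for more than two types with coefficients above 1.

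*Few splits in scheduling.* McNaughton's wrap-around rule [4] gives the bound $T-1$ for divisible loads when all coefficients are 1. Counting fractional assignments at a vertex of a linear program, as at the start of the proof of Proposition 5, is a standard technique [5]. It does not by itself bound the sharing number, because a vertex of a single machine's polytope can already mix many types. The packing rule in Proposition 2 is Next Fit Decreasing. The maximum-volume bases in Proposition 5 are the barycentric spanners of [9].

*Configurations in bin packing.* Eisenbrand and Shmonin [6] showed that an optimal packing of $d$ item sizes needs at most $2^d$ distinct configurations. They also gave a bound polynomial in $d$ and the encoding length. Propositions 3 and 5 form an analogous pair of bounds. Goemans and Rothvoss [7] refined this structure, and Jansen, Ohnesorge, Pirotton and Tutas [8] proved that $2^{\Omega(d)}$ configurations can be necessary.

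Proposition 9 borrows from the lower bounds in this line of work [7, 8] the idea of binary-labelled configurations with a geometrically growing coordinate. Those bounds rely on the integrality of the items. Our loads are divisible, and the only discrete feature of a machine is its set of present types. We replace integrality by the condition $\lambda_k\in\{0\}\cup[1,\infty)$ and the three moment equations (7).

## 7 Conclusion

We determined how the number of shared machines in an optimal allocation can grow with the number of types, when all coefficients are at least 1. It is linear for clashing types. For divisible loads, it is quadratic under symmetric interference and exponential in general.

The superlinear lower bounds concern exact optima. Proposition 3 shows that they require a coefficient close to 1, and Proposition 5 shows that the exponential one requires exponential precision. They do not imply that sharing saves much: for divisible loads and $m>T$, dedicated machines achieve cost $|W|/(m-T)$, while the optimum is at least $|W|/m$.

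The exact constants remain open. In particular, we have not determined the worst-case sharing number for clashing types with $2\le\alpha_{\min}<2T+1$, or the base of the exponential for general coefficients.

## References

1. F. Pascual, K. Rzadca. Optimizing egalitarian performance in the side-effects model of colocation for data center resource management. Euro-Par 2017, LNCS 10417. Extended version: arXiv:1610.07339.
2. F. Pascual, K. Rzadca. Partition with side effects. HiPC 2015.
3. F. Pascual, K. Rzadca. Optimizing egalitarian performance when colocating tasks with types for cloud data center resource management. IEEE Transactions on Parallel and Distributed Systems, 2019.
4. R. McNaughton. Scheduling with deadlines and loss functions. Management Science 6, 1959.
5. J. K. Lenstra, D. B. Shmoys, É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. Mathematical Programming 46, 1990.
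6. F. Eisenbrand, G. Shmonin. Carathéodory bounds for integer cones. Operations Research Letters 34, 2006.
7. M. X. Goemans, T. Rothvoss. Polynomiality for bin packing with a constant number of item types. Journal of the ACM 67, 2020.
8. K. Jansen, F. Ohnesorge, L. Pirotton, M. Tutas. The support of bin packing is exponential. arXiv:2512.02758.
9. B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. STOC 2004.
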